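# EXPONENTIALLY LONG TIKHONOV PATHS IN NONNEGATIVE LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

Tikhonov regularization of the least squares problem with $d$ nonnegative unknowns is studied. It is shown that the length of the net of regularized solutions can exceed the norm of its limit by a factor exponential in $d$, whereas without constraints this factor is at most $\sqrt d$. A problem with $O(\log(1/\delta))$ unknowns is constructed whose net stays in a ball of radius $5$ while two of its coordinates pass within $\delta$ of every point of the unit square. This number of unknowns is of optimal order. The largest number of different supports along a net is found to be exactly $2^{d-1}$, and to be of order $d^{r-1}$ when the rank is bounded by a fixed $r$.

## 1. Introduction

Let $A$ be a real matrix with $d$ columns and let $b$ be a vector. We are concerned with the problem

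$$\min_{x\in C} f(x):=\frac12\|Ax-b\|^2,\qquad C=\mathbb R^d_+, \tag{1.1}$$

and with the unique solutions $x_\varepsilon$, $\varepsilon>0$, of its regularizations

$$\min_{x\in C} f_\varepsilon(x):=f(x)+\frac12\varepsilon\|x\|^2. \tag{1.2}$$

The cone $A(C)$ is closed, so the solution set $S$ of (1.1) is nonempty. We write $S^\circ$ for its element of least norm.

Reich and Xu [11] studied these problems for a closed convex subset $C$ of a Hilbert space. They proved that if $S\ne\emptyset$, then $\|x_\varepsilon\|\le\|S^\circ\|$ and $x_\varepsilon\to S^\circ$ as $\varepsilon\downarrow0$. They also gave an iteration for computing $x_\varepsilon$ when $C$ is a finite intersection of convex sets. The orthant is among the simplest such intersections, and its net consists of finitely many rational arcs. One may therefore hope to improve their convergence theorem to a good bound on the length

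$$L:=\sup\Big\{\sum_{j<k}\|x_{\varepsilon_{j+1}}-x_{\varepsilon_j}\|:\ k\ge1,\ \varepsilon_0>\dots>\varepsilon_k>0\Big\}, \tag{1.3}$$

or on the number $\nu$ of different supports $\{i:(x_\varepsilon)_i>0\}$. Without constraints, $L\le\sqrt d\,\|S^\circ\|$.

We first show that the largest value of $\nu$ is $2^{d-1}$. We then prove that

$$\frac1{18}\,3^{d/24}\ \le\ \sup_{A,b:\ S^\circ\neq0}\frac{L}{\|S^\circ\|}\ \le\ \sqrt{d\,2^{d-1}}. \tag{1.4}$$

The construction behind the lower bound also gives nets with $\|S^\circ\|<5$ whose first two coordinates fill the unit square up to an error exponentially small in $d$. These examples use a doubly exponential range of $\varepsilon$, which is unavoidable. The best base of the exponential in (1.4) is not determined.

(Exponentially many pieces were known for other regularization paths [5, 9], and infinite length for a nonquadratic convex objective [3]; see Remarks 2.5 and 3.3. We know of no earlier superpolynomial lower bound on $L/\|S^\circ\|$ in terms of the number of unknowns and linear constraints.)

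All our matrices have at most $d$ rows, so they can be made square, as in [11], by adding zero rows.

## 2. Supports and length of $\{x_\varepsilon\}$

This section contains the upper bounds and the examples with many supports. Three lemmas are used. Lemma 2.1 is a form of an inequality that goes back to Halpern [7]. Lemma 2.2 restates the optimality condition. Lemma 2.3 is Schläfli's classical count (see Cover [4]).

**LEMMA 2.1.** *For any nonempty closed convex set $C$ and $0<\varepsilon<\varepsilon'$,*

$$\|x_\varepsilon-x_{\varepsilon'}\|^2\le\frac{\varepsilon'-\varepsilon}{\varepsilon'+\varepsilon}\big(\|x_\varepsilon\|^2-\|x_{\varepsilon'}\|^2\big). \tag{2.1}$$

*Proof.* Write $x=x_\varepsilon$ and $x'=x_{\varepsilon'}$. Adding the inequality $\langle A^*(Ax-b)+\varepsilon x,x'-x\rangle\ge0$ to its counterpart for $x'$ gives $\langle\varepsilon x-\varepsilon'x',x-x'\rangle\le0$. Twice the left side equals $(\varepsilon'+\varepsilon)\|x-x'\|^2-(\varepsilon'-\varepsilon)(\|x\|^2-\|x'\|^2)$. □

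Thus the net is continuous and $\|x_\varepsilon\|$ is nonincreasing in $\varepsilon$. Moreover, for $\varepsilon<\varepsilon'$ and for every decreasing sequence $\{\varepsilon_j\}$,

$$\langle x_\varepsilon,x_{\varepsilon'}\rangle\ge\|x_{\varepsilon'}\|^2,\qquad \sum_j\|x_{\varepsilon_{j+1}}-x_{\varepsilon_j}\|^2\le\|S^\circ\|^2. \tag{2.2}$$

**LEMMA 2.2.** *A point $x$ solves (1.2) if and only if $x=(A^*u)_+$, where $u=(b-Ax)/\varepsilon$ and the positive part is taken coordinatewise. The solution $x_\varepsilon$ and the corresponding vector $u_\varepsilon$ depend continuously on $(A,b,\varepsilon)$. If $b\ne0$, then*

$$\langle b,u_\varepsilon\rangle=\varepsilon\|u_\varepsilon\|^2+\|x_\varepsilon\|^2>0. \tag{2.3}$$

*Proof.* The gradient of $f_\varepsilon$ is $\varepsilon(x-A^*u)$. Optimality on the orthant therefore means $\min\{x,x-A^*u\}=0$. Continuity follows from this condition, uniqueness, and the bound $\varepsilon\|x_\varepsilon\|^2\le\|b\|^2$. Taking the inner product of $b=\varepsilon u_\varepsilon+Ax_\varepsilon$ with $u_\varepsilon$ gives (2.3). □

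**LEMMA 2.3.** *Let $a_1,\dots,a_d$ belong to a Euclidean space of dimension at most $r$. As $u$ ranges over that space, the vector $(\operatorname{sgn}\langle a_i,u\rangle)_{i\le d}$ takes at most $2\sum_{k=0}^{r-1}\binom{d-1}{k}$ values in $\{-1,1\}^d$.*

**THEOREM 2.4.** *Let $1\le r\le d$. The following statements hold for problems (1.1) with $\operatorname{rank}A\le r$:*

(i) *$\nu\le\sum_{k=0}^{r-1}\binom{d-1}{k}$;*

(ii) *$L\le\sqrt{r\nu}\,\|S^\circ\|$;*

(iii) *if $r\ge2$ and $n_1,\dots,n_{r-1}$ are positive integers with sum $d-1$, then some problem with $r$ rows has $\nu\ge(n_1+1)\cdots(n_{r-1}+1)$.*

*In particular, the largest value of $\nu$ is $2^{d-1}$ if $r=d$, and it is of order $d^{r-1}$ if $r$ is fixed and $d\to\infty$.*

*Proof.* For (i), we may replace $b$ by its projection onto the range of $A$, since this does not change the net. Then every $u_\varepsilon$ lies in that range. If one $x_\varepsilon$ vanishes, then $A^*b\le0$, the whole net vanishes, and $\nu=1$. Otherwise (2.2) shows that any two supports intersect.

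Let $a_i$ be the columns of $A$. For each support $I$ that occurs, choose one corresponding vector $u_\varepsilon$ and call it $u^I$. By Lemma 2.2, for a sufficiently small $\eta>0$, the number $\langle a_i-\eta b,u^I\rangle$ is positive if $i\in I$ and negative if $i\notin I$. No support is the complement of another. Hence the vectors $\pm u^I$ give $2\nu$ different sign vectors, and Lemma 2.3 yields (i).

For (ii), let $E_I$ be the set of parameters with support $I$, and let $A_I$ consist of the columns indexed by $I$. On $E_I$, the nonzero part of $x_\varepsilon$ is $(A_I^*A_I+\varepsilon)^{-1}A_I^*b$. By Lemma 2.2, $E_I$ is described by finitely many sign conditions on rational functions, so it is a finite union of intervals and points. On $E_I$ we have

$$x_\varepsilon=\sum_l\chi_{I,l}(\varepsilon)v_{I,l},\qquad \chi_{I,l}(\varepsilon)=\frac{c_{I,l}}{\lambda_{I,l}+\varepsilon}, \tag{2.4}$$

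with at most $r$ orthonormal vectors $v_{I,l}$, and with $c_{I,l}\ge0$ and $\lambda_{I,l}>0$.

Let $m_{I,l}$ be the measure of the set $\chi_{I,l}(E_I)\subset[0,\infty)$. Since $\chi_{I,l}$ is monotone,

$$\int_{E_I}|\chi_{I,l}'|\,d\varepsilon=m_{I,l},\qquad -\int_{E_I}(\chi_{I,l}^2)'\,d\varepsilon=\int_{\chi_{I,l}(E_I)}2t\,dt\ge m_{I,l}^2. \tag{2.5}$$

Summing over $I$ and $l$ gives $L\le\sum m_{I,l}$ and $\sum m_{I,l}^2\le\|S^\circ\|^2$. There are at most $r\nu$ terms, so the Cauchy–Schwarz inequality proves (ii).

For (iii), call a pair $(A,b)$ *$p$-split* if there are a vector $\ell$ and $p$ compact intervals in $(0,\infty)$ with these properties:

- no coordinate of $A^*u_\varepsilon$ vanishes on any of the intervals;
- different intervals have different supports;
- $\langle\ell,u_\varepsilon\rangle$ has strictly opposite signs at the two ends of each interval.

The pair $A=(1,0)^{\mathsf T}$, $b=(1,1)^{\mathsf T}$ is $1$-split. Indeed, $u_\varepsilon=(1/(1+\varepsilon),1/\varepsilon)$, and we may take $\ell=(2,-1)$ and the interval $[1/2,2]$. We show that adding one row and $n$ columns can turn a $p$-split pair into a $p(n+1)$-split pair.

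Put $\rho(\varepsilon)=\langle\ell,u_\varepsilon\rangle/\langle b,u_\varepsilon\rangle$. Choose $\theta_0<\dots<\theta_{n+1}$ so close to zero that $\rho$ takes all these values on each of the $p$ intervals. Set $\bar\theta=(\theta_0+\theta_1)/2$ and

$$g(\varepsilon)=\rho(\varepsilon)-\bar\theta+\frac1\varepsilon\sum_{i=1}^nc_i\big(\rho(\varepsilon)-\theta_i\big)_+. \tag{2.6}$$

On the intervals, $1/\varepsilon$ lies between two positive constants. We can therefore choose $c_1,\dots,c_n$ successively so that $g$ has the sign $(-1)^{i+1}$ wherever $\rho=\theta_i$ on these intervals, for $0\le i\le n+1$. By continuity, for each $i=0,\dots,n$, each interval contains a compact subinterval on which $\theta_i<\rho<\theta_{i+1}$ and at whose ends $g$ has opposite signs.

Now take

$$A_\eta=\begin{pmatrix}A&\eta(\ell-\theta_1b)&\cdots&\eta(\ell-\theta_nb)\\0&-\eta^2c_1&\cdots&-\eta^2c_n\end{pmatrix},\qquad \tilde b=\begin{pmatrix}b\\0\end{pmatrix}. \tag{2.7}$$

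Let $(u^\eta_\varepsilon,v^\eta_\varepsilon)$ be the vector that Lemma 2.2 associates with this pair. As $\eta\downarrow0$, it tends to $(u_\varepsilon,0)$ uniformly on compact sets of parameters. Hence the $i$th new coordinate of $A_\eta^*(u^\eta_\varepsilon,v^\eta_\varepsilon)$, divided by $\eta$, tends uniformly to $\langle b,u_\varepsilon\rangle(\rho-\theta_i)$. For small $\eta$, the $p(n+1)$ subintervals thus have the first two required properties.

The last row of (2.7) and Lemma 2.2 also give

$$\langle\ell-\bar\theta b,u^\eta_\varepsilon\rangle+\eta^{-3}v^\eta_\varepsilon\longrightarrow\langle b,u_\varepsilon\rangle\,g(\varepsilon). \tag{2.8}$$

So the third property holds with the vector $(\ell-\bar\theta b,\eta^{-3})$.

Apply this step with $n=n_1,\dots,n_{r-1}$. In the last application the third property is not needed, so we put $c_i=0$ in (2.7) and delete the new row. The final matrix has $r$ rows and $d$ columns. This proves (iii), and the last assertion follows by taking the $n_i$ as nearly equal as possible. □

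*Remark 2.5.* Gärtner, Jaggi, and Maria [5] found exponentially many active sets on the path of a support vector machine. Mairal and Yu [9] showed that the worst Lasso path has exactly $(3^d+1)/2$ segments. Their proof also combines an induction on small columns with the exclusion of opposite sign patterns. Those paths are piecewise linear, whereas ours is piecewise rational, and here the exclusion comes from (2.2). The folding in (2.6) is the device used to count the linear regions of neural networks; see Montúfar et al. [10].

For $C=\mathbb R^d$, formula (2.4) holds for all $\varepsilon$ with a single $I$, and the proof of (ii) gives $L\le\sqrt r\,\|S^\circ\|$. (See [6] for similar bounds on gradient flows.)

## 3. Construction of long nets

Many supports do not by themselves make a net long: each step in the preceding proof moves the net by an arbitrarily small amount. In this section we make the net visit exponentially many prescribed points. Lemma 3.1 encodes a self-similar list of points in a polytope with a short description. Lemma 3.2 converts that polytope into a problem of the form (1.1).

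A *corner* in $\mathbb R^q$ is the image of $\mathbb R^q_+$ under an invertible affine map. Every finite set lies in some corner. Every finite subset of a corner lies in a simplex contained in that corner.

A *chain* is a list $(z_j,\Psi_j)$, $0\le j<J$, where $z_j\in\mathbb R^q$ and $\Psi_j$ is a compact set of affine functions vanishing at $z_j$. A *lift of size $(N,k)$* of the chain consists of a $k\times N$ matrix $E$, a linear functional $\sigma$ on $\mathbb R^N$, a linear map $\Pi:\mathbb R^N\to\mathbb R^q\times\mathbb R$, and numbers $t_0>\dots>t_{J-1}>0$, such that

(a) $\sigma(\xi)>0$ whenever $\xi\ge0$, $\xi\ne0$, and $E\xi=0$;

(b) the polytope $P=\{\Pi\xi:\xi\ge0,\ E\xi=0,\ \sigma(\xi)=1\}$ contains all the points $p_j=(z_j,t_j)$;

(c) all the functions

$$\phi(z,t)=\psi(z)+\frac t{t_j}-1,\qquad \psi\in\Psi_j,\quad 0\le j<J, \tag{3.1}$$

are nonnegative on $P$.

A chain with one term has a lift of size $(1,0)$, with $P=\{(z_0,1)\}$.

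**LEMMA 3.1.** *Let a chain in $\mathbb R^q$ have $mJ$ terms, the first $J$ of which have a lift of size $(N,k)$. Assume that for each $s=1,\dots,m-1$ there are an invertible affine map $g_s$ and a corner $W_s$ such that*

(1) *$z_{sJ+j}=g_sz_j$ and $\Psi_{sJ+j}=\{\psi\circ g_s^{-1}:\psi\in\Psi_j\}$ for $0\le j<J$;*

(2) *$W_s$ contains $z_{sJ},\dots,z_{sJ+J-1}$, and $\psi\ge2$ on $W_s$ whenever $\psi\in\Psi_i$ and $i<sJ$.*

*Then the whole chain has a lift of size $(N+m(q+2),\,k+q+2)$.*

*Proof.* Let $g_0$ be the identity, and let $W_0$ be any corner containing $z_0,\dots,z_{J-1}$. For each $s$, choose a simplex $\Delta_s$, with vertices $v_{s,0},\dots,v_{s,q+1}$, such that

$$\{p_0,\dots,p_{J-1}\}\subset\Delta_s\subset g_s^{-1}(W_s)\times[t_{J-1},\infty). \tag{3.2}$$

Choose $\kappa\in(0,1)$ so that $\kappa|\phi|\le1$ on all these simplices for all the functions (3.1). Put $G_s(z,t)=(g_sz,\beta^st)$. We claim that, for sufficiently small $\beta>0$,

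$$\phi(G_{s'}^{-1}G_sv)\ge\kappa^{s-s'}\phi(v),\qquad v\in\Delta_s,\quad 0\le s,s'<m, \tag{3.3}$$

for all the functions (3.1).

For $v=(z,t)$, the left side is $\psi(g_{s'}^{-1}g_sz)+\beta^{s-s'}t/t_j-1$. If $s=s'$, equality holds. If $s>s'$, the left side is at least $1$ by assumptions (1) and (2), and the right side is at most $1$. If $s<s'$, the left side tends to infinity uniformly as $\beta\downarrow0$, because $t\ge t_{J-1}$, while the right side is bounded. This proves (3.3). Fix such a $\beta$ with $\beta t_0<t_{J-1}$.

The new lift has the variables $\xi\in\mathbb R^N$ and $\mu_{s,i}$. Its equations are $E\xi=0$ and the $q+2$ equations

$$\sum_{s,i}\kappa^s\mu_{s,i}=\sigma(\xi),\qquad \sum_{s,i}\kappa^s\mu_{s,i}v_{s,i}=\Pi\xi. \tag{3.4}$$

Its remaining data are

$$\sigma'(\xi,\mu)=\sum_{s,i}\mu_{s,i},\qquad \Pi'(\xi,\mu)=\sum_{s,i}\mu_{s,i}G_sv_{s,i},\qquad t_{sJ+j}=\beta^st_j. \tag{3.5}$$

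If a nonnegative solution of the equations has $\sigma'=0$, then $\mu=0$ and $\sigma(\xi)=0$, so $\xi=0$. This is (a).

For (b), let $\xi_j$ represent $p_j$ in the old lift. Take $\xi=\kappa^s\xi_j$, let $\mu_{s,i}$ be the barycentric coordinates of $p_j$ in $\Delta_s$, and set the other entries of $\mu$ to zero. Then (3.4) holds, $\sigma'=1$, and $\Pi'(\xi,\mu)=G_sp_j=(z_{sJ+j},t_{sJ+j})$.

The functions to be checked in (c) are the compositions $\phi\circ G_{s'}^{-1}$. Let $(\xi,\mu)\ge0$ satisfy the equations and $\sigma'=1$. Then $\sigma(\xi)>0$ and $\Pi\xi/\sigma(\xi)\in P$. By (3.3) and (3.4),

$$\phi\big(G_{s'}^{-1}\Pi'(\xi,\mu)\big)\ge\kappa^{-s'}\sum_{s,i}\kappa^s\mu_{s,i}\,\phi(v_{s,i})=\kappa^{-s'}\sigma(\xi)\,\phi\Big(\frac{\Pi\xi}{\sigma(\xi)}\Big)\ge0. \tag{3.6}$$

This proves (c). □

**LEMMA 3.2.** *Let a chain with $K\ge2$ terms have a lift of size $(N,k)$. Assume that, for every $j$, $z_j\in\mathbb R^q_+$ and $\Psi_j$ contains the function $\alpha_j\langle z_j,z-z_j\rangle$ for some $\alpha_j>0$. Then there are numbers $\varepsilon_0,\dots,\varepsilon_{K-2}>0$ and a family of problems (1.1), indexed by $\eta>0$, with $q+N$ unknowns, $k+q+2$ rows, and $b\in A(C)$, such that*

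$$\lim_{\eta\downarrow0}x_{\varepsilon_j}=(z_j,0)\quad(0\le j\le K-2),\qquad \limsup_{\eta\downarrow0}\|S^\circ\|\le\|z_{K-1}\|. \tag{3.7}$$

*Proof.* Write $\Pi\xi=(Z\xi,T\xi)$ and $t_*=t_{K-1}$, and let $\xi_j$ represent $p_j$ in the lift. Write the unknown as $x=(z,\eta\xi)$, and define $A$ and $b$ by

$$\|Ax-b\|^2=(T\xi-t_*)^2+\eta^{-2}\big(\|E\xi\|^2+(\sigma(\xi)-1)^2+\|Z\xi-z\|^2\big). \tag{3.8}$$

This vanishes at the nonnegative point $(z_{K-1},\eta\xi_{K-1})$. Hence $b\in A(C)$, and the second assertion in (3.7) holds.

For $j\le K-2$, put $\varepsilon_j=\alpha_jt_j(t_j-t_*)$ and

$$\Theta(z,t)=\frac12(t-t_*)^2+\frac12\varepsilon_j\|z\|^2. \tag{3.9}$$

For $(z,t)\in P$, property (c) gives

$$\big\langle\nabla\Theta(p_j),(z,t)-p_j\big\rangle=t_j(t_j-t_*)\Big(\alpha_j\langle z_j,z-z_j\rangle+\frac t{t_j}-1\Big)\ge0. \tag{3.10}$$

As $\Theta$ is strictly convex, $p_j$ is its only minimizer on $P$.

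Let $x_{\varepsilon_j}=(z^\eta,\eta\xi^\eta)$. Comparison with $(z_j,\eta\xi_j)$ gives $f_{\varepsilon_j}(x_{\varepsilon_j})\le\Theta(p_j)+O(\eta^2)$. In particular, $E\xi^\eta\to0$, $\sigma(\xi^\eta)\to1$, and $Z\xi^\eta-z^\eta\to0$.

By (a) and compactness, $\|E\xi\|+|\sigma(\xi)|$ is at least a positive multiple of $\|\xi\|$ on $\mathbb R^N_+$. Thus $\xi^\eta$ stays bounded as $\eta\downarrow0$. Each cluster point $\xi$ satisfies $\Pi\xi\in P$ and $\Theta(\Pi\xi)\le\Theta(p_j)$, so $\Pi\xi=p_j$. It follows that $z^\eta\to z_j$ and $\eta\xi^\eta\to0$. □

*Remark 3.3.* The idea of doubling a polytope at the cost of a few variables is taken from Ben-Tal and Nemirovski [2] and from the polyhedral relations of Kaibel and Pashkovich [8]. Their constructions use reflections. The weights $\kappa^s$ in Lemma 3.1 let us use general affine copies, all traversed in the same direction.

Bolte and Pauwels [3, Section 5.4], extending an example of Torralba, constructed $C^k$ convex functions on the plane with bounded Tikhonov paths of infinite length. There the turns of the path are prescribed one at a time. Here each fixed number of additional unknowns must double the number of turns. A related result for linear programming is the exponential total curvature of the central path, due to Allamigeon et al. [1].

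Our main result follows. Its second part uses the Sierpiński–Knopp subdivision of a triangle (see Sagan [12]).

**THEOREM 3.4.** *Let $n\ge1$ and $m\ge2$ be integers.*

(i) *Put $K=m^n$. There are a problem (1.1) with $d=4mn+3$, $\operatorname{rank}A\le4n+4$, and $S^\circ\neq0$, and parameters $\varepsilon_0>\dots>\varepsilon_{K-2}>0$, such that the first coordinate of $x_{\varepsilon_j}$ alternately rises and falls, each time by at least $\|S^\circ\|/(3\sqrt K)$. In particular,*

$$L\ge\frac{K-2}{3\sqrt K}\,\|S^\circ\|. \tag{3.11}$$

(ii) *There is a problem (1.1) with $d=14n+6$ and $\|S^\circ\|<5$ such that every point of $[0,1]^2$ is within $4\cdot2^{-n/2}$ of $((x_\varepsilon)_1,(x_\varepsilon)_2)$ for some $\varepsilon>0$.*

*In both cases, the system $Ax=b$ has a nonnegative solution.*

*Proof.* Steps (1) and (2) prove (i), and steps (3)–(6) prove (ii).

(1) *A zigzag chain and its lift.* Put $\delta=K^{-1/2}$. For $0\le j<K$, let $z_j=(w_j,h_j)$, where $w_j=0$ for even $j$, $w_j=\delta$ for odd $j$, and $h_j=1+2j\delta^2$. Let $\Psi_j$ consist of the functions

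$$\psi(w,h)=2K\big[h-h_j+\theta\delta(w-w_j)\big],\qquad|\theta|\le1. \tag{3.12}$$

For $J=m^l$, $0\le l<n$, we check Lemma 3.1 for the first $mJ$ terms. Let $g_s$ add $2sJ\delta^2$ to $h$ and, if $sJ$ is odd, replace $w$ by $\delta-w$. Then assumption (1) holds. The corner

$$W_s=\Big\{(w,h):\ h-h_{sJ}+\frac{\delta^2}2\ge\delta\Big|w-\frac\delta2\Big|\Big\} \tag{3.13}$$

contains $z_i$ for all $i\ge sJ$. If $i<sJ$, $\psi\in\Psi_i$, and $(w,h)\in W_s$, then

$$\frac{\psi(w,h)}{2K}\ge h-h_i-\delta\Big|w-\frac\delta2\Big|-\frac{\delta^2}2\ge h_{sJ}-h_i-\delta^2\ge\frac1K. \tag{3.14}$$

So assumption (2) holds. After $n$ applications of the lemma, the chain has a lift of size $(4mn+1,4n)$.

(2) *The corresponding net.* The choice $\theta=w_j/(\delta h_j)$ in (3.12) gives a positive multiple of $\langle z_j,z-z_j\rangle$. Lemma 3.2 therefore supplies problems with $4mn+3$ unknowns and $4n+4$ rows. We have

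$$\|z_{j+1}\|^2-\|z_j\|^2\ge3\delta^2,\qquad \|z_{K-1}\|^2\le(3-2\delta^2)^2+\delta^2<9. \tag{3.15}$$

For small $\eta$, the norms $\|x_{\varepsilon_j}\|$ are thus positive and strictly increasing in $j$. By Lemma 2.1, the $\varepsilon_j$ strictly decrease. The successive changes of the first coordinate tend to $\delta,-\delta,\delta,\dots$, and $\limsup\|S^\circ\|<3$. Hence (i) holds for small $\eta$.

(3) *A subdivision of the square.* From now on, $K=2^n$. Define points of the plane by

$$c_{n-1}=(\pi/2,\pi/2),\qquad c_{n-2}=(\pi/2,0),\qquad c_{l-2}=c_l/2, \tag{3.16}$$

so that $\|c_l\|^2=\pi^22^l/K$. Let $D_n=[0,\pi/2]^2$. For $0\le l<n$, let $D_l$ be the triangle with vertices $0$, $c_{l-1}$, and $c_l$. It is isosceles and has a right angle at $c_{l-1}$.

For $l\le n-2$, let $\gamma_l$ be the quarter-turn about $c_{l-1}$ that takes $0$ to $c_l$ and $c_l$ to $c_{l+1}$. Let $\gamma_{n-1}$ be the half-turn that exchanges $0$ and $c_{n-1}$. Then, for $0\le l<n$,

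$$D_{l+1}=D_l\cup\gamma_lD_l\subset c_l+R_l. \tag{3.17}$$

Here $R_l$ is a right-angled sector with vertex $0$ whose sides are parallel either to the axes or to the diagonals.

Define $y_0=0$ and $y_{2^l+j}=\gamma_ly_j$ for $0\le j<2^l$. Thus $y_j\in D_l$ whenever $j<2^l$. We claim that

$$\|y_j\|^2\le\frac{\pi^2j}K,\qquad \|y_j-c_l\|^2\le\frac{\pi^2(2^l-j)}K\qquad(0\le j<2^l,\ 0\le l<n). \tag{3.18}$$

This holds for $l=0$. By (3.17), any $y,y'\in D_{l+1}$ satisfy $\|y-y'\|^2\le\|y-c_l\|^2+\|y'-c_l\|^2$. Consequently, for $j<2^l$ and $l\le n-2$,

$$\begin{aligned}
\|y_{2^l+j}\|^2&\le\|y_j\|^2+\|c_l\|^2,\\
\|y_j-c_{l+1}\|^2&\le\|y_j-c_l\|^2+\|c_l\|^2,\\
\|y_{2^l+j}-c_{l+1}\|^2&=\|y_j-c_l\|^2.
\end{aligned} \tag{3.19}$$

These relations prove (3.18) by induction.

By (3.17), the square $D_n$ is covered by $K$ copies of $D_0$, each of diameter $\pi/\sqrt K$. Copy number $j$ contains $y_j$. The last copy also contains $\gamma_{n-1}\cdots\gamma_0c_0=0=y_0$. Hence every point of $D_n$ is within $\pi/\sqrt K$ of one of $y_0,\dots,y_{K-2}$.

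(4) *A chain in $\mathbb R^5$.* Put

$$\omega(a_1,a_2)=(\sin a_1,\sin a_2,\cos a_1,\cos a_2). \tag{3.20}$$

This map is nonexpansive, has constant norm $\sqrt2$, and takes $D_n$ into $\mathbb R^4_+$. If $\gamma$ is a translation, a quarter-turn, or a half-turn of the plane, the addition formulas give an orthogonal map $\hat\gamma$ of $\mathbb R^4$ with $\omega\circ\gamma=\hat\gamma\circ\omega$.

Let $w_j=\omega(y_j)$, $h_j=2+5j/(2K)$, and $z_j=(w_j,h_j)$. Let $\Psi_j$ consist of the functions

$$\psi(w,h)=100K\big[h-h_j+\theta\langle w_j,w-w_j\rangle\big],\qquad0\le\theta\le\frac12. \tag{3.21}$$

Fix $J=2^l$, $0\le l<n$. The first $2J$ terms satisfy assumption (1) of Lemma 3.1, with $m=2$ and $g_1(w,h)=(\hat\gamma_lw,\,h+5J/(2K))$.

(5) *The separating corner.* Note that $y_J=c_l$. Let $\tau$ be translation by $c_l$, and put

$$V=\hat\tau\big(R_l\times(-\infty,0]^2\big). \tag{3.22}$$

This cone is an orthogonal image of $\mathbb R^4_+$, and $w_J=\hat\tau(0,0,1,1)$. Therefore

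$$\langle v,v'\rangle\ge0,\qquad\langle w_J,v\rangle\le0\qquad(v,v'\in V). \tag{3.23}$$

The sector $R_l$ is defined by inequalities of the form $\pm a_i\ge0$ or $\pm a_1\ge\pm a_2$. On $[-\pi/2,\pi/2]^2$, these are preserved when the sine is applied to both coordinates. Also,

$$\omega(c_l+a)-w_J=\hat\tau(\sin a_1,\ \sin a_2,\ \cos a_1-1,\ \cos a_2-1). \tag{3.24}$$

Together with (3.17), this shows that $w_j-w_J\in V$ for all $j<2J$. Consider the corner

$$W_1=\Big\{(w,h):\ w-w_J\in V,\quad h-h_J+\frac12\langle w_J,w-w_J\rangle\ge0\Big\}. \tag{3.25}$$

It contains $z_{J+j}$ for $0\le j<J$. Indeed, $\|w_{J+j}-w_J\|\le\|y_j\|$, so (3.18) gives

$$h_{J+j}-h_J+\frac12\langle w_J,w_{J+j}-w_J\rangle=\frac{5j}{2K}-\frac14\|w_{J+j}-w_J\|^2\ge\frac{(10-\pi^2)j}{4K}\ge0. \tag{3.26}$$

Now let $j<J$, $\psi\in\Psi_j$, and $(w,h)\in W_1$. Then

$$\begin{aligned}
\frac{\psi(w,h)}{100K}={}&\big[h-h_J+\theta\langle w_J,w-w_J\rangle\big]+\theta\langle w_j-w_J,w-w_J\rangle\\
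&+\Big[h_J-h_j-\frac\theta2\|w_j-w_J\|^2\Big].
\end{aligned} \tag{3.27}$$

The first two terms are nonnegative by (3.23) and (3.25). By (3.18), the third is at least $(10-\pi^2)(J-j)/(4K)$, which exceeds $1/(50K)$. Thus $\psi\ge2$ on $W_1$, and assumption (2) of Lemma 3.1 holds.

(6) *Conclusion.* After $n$ applications of Lemma 3.1, the chain has a lift of size $(14n+1,7n)$. The choice $\theta=1/h_j$ in (3.21) shows that Lemma 3.2 applies. It gives problems with $14n+6$ unknowns. Since $\|z_{K-1}\|^2\le2+(9/2)^2<25$, we have $\|S^\circ\|<5$ for small $\eta$.

The first two coordinates of $\omega$ map $D_n$ nonexpansively onto $[0,1]^2$. By step (3) and (3.7), every point of $[0,1]^2$ is within $\pi/\sqrt K+o(1)$ of the first two coordinates of some $x_{\varepsilon_j}$, uniformly as $\eta\downarrow0$. This proves (ii). □

*Remark 3.5.* Three features of Theorem 3.4 cannot be improved, even for a general closed convex set in a Hilbert space.

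First, by (2.2), $K-2$ successive changes cannot all exceed $\|S^\circ\|/\sqrt{K-2}$ when $K\ge3$. So the amplitude in (i) is optimal up to an absolute constant.

Second, (2.1) shows that a net with $\|S^\circ\|\le5$ is covered by $O(\delta^{-2})$ balls of radius $\delta$. So the square in (ii) cannot be replaced by a cube.

Third, $(\varepsilon'-\varepsilon)/(\varepsilon'+\varepsilon)\le\frac12\log(\varepsilon'/\varepsilon)$. By (2.1) and the Cauchy–Schwarz inequality, the part of a net with $\alpha\le\varepsilon\le\beta$ has length at most $\|S^\circ\|\sqrt{\frac12\log(\beta/\alpha)}$. So exponential length requires a doubly exponential range of parameters.

Let $\Lambda(d,r)$ be the supremum of $L/\|S^\circ\|$ over problems (1.1) with $\operatorname{rank}A\le r$ and $S^\circ\ne0$. Let $d(\delta)$ be the least number of unknowns for which some problem (1.1) with $\|S^\circ\|\le5$ has a net whose first two coordinates pass within $\delta$ of every point of $[0,1]^2$.

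**COROLLARY 3.6.** *The following estimates hold:*

(i) *$\frac1{18}3^{d/24}\le\Lambda(d,d)\le\sqrt{d\,2^{d-1}}$ for $d\ge1$;*

(ii) *$\frac19(2d/r)^{r/64}\le\Lambda(d,r)\le\sqrt r\,(ed/r)^{r/2}$ for $16\le r\le d$;*

(iii) *$(2-o(1))\log_2(1/\delta)\le d(\delta)\le28\log_2(1/\delta)+76$ as $\delta\downarrow0$.*

*Proof.* The upper bounds in (i) and (ii) follow from Theorem 2.4. For the lower bounds, note that zero columns may be added to $A$, and that the factor in (3.11) is at least $\sqrt K/9$ when $K\ge3$.

In (i), take $m=3$ and $n=\lfloor(d-3)/12\rfloor$ if $d\ge15$. For smaller $d$, use $L\ge\|S^\circ\|$, which holds because the net runs from $0$ to $S^\circ$.

In (ii), take $n=\lfloor r/16\rfloor$ and $m=\lfloor(d-3)/(4n)\rfloor$. Then $4n+4\le r$, $n\ge r/32$, and $m\ge\max\{3,2d/r\}$.

The upper bound in (iii) is Theorem 3.4(ii) with $n=\lceil2\log_2(4/\delta)\rceil$. Conversely, a plane curve of length at most $L$ is covered by at most $L/\delta+1$ discs of radius $\delta$. If it passes within $\delta$ of every point of the square, comparison of areas gives $4\pi\delta^2(L/\delta+1)\ge1$. The lower bound now follows from $L\le5\sqrt{d\,2^{d-1}}$. □

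*Remark 3.7.* Without constraints, the last argument shows that at least a constant multiple of $\delta^{-2}$ unknowns is needed to fill the square in this way. Nonnegativity reduces this number to order $\log(1/\delta)$.

Theorem 2.4 gives the largest number of supports exactly, but for the length we have only placed the base of the exponential between $3^{1/24}$ and $\sqrt2$. Can the upper bound be approached, that is, does $\Lambda(d,d)^{1/d}$ tend to $\sqrt2$?
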